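# Dual variables without a constraint qualification: a uniform flux bound for scalar Reissner Lagrangians with tame coefficients

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We consider the Reissner Lagrangians of scalar convex Dirichlet problems with $p$-growth, $1<p<\infty$, on a bounded domain. The coefficient is assumed comparable to a weight $b\,e^{-V}$, where $b>0$ and $V$ are globally subanalytic jointly in the space variable and in finitely many parameters. We show that the dual variables satisfy $\|\sigma\|_{L^1}\le C\|f\|_{L^1}$, with $C$ independent of the parameters, and hence of the contrast and of the geometry within the family. If the weights have a common positive lower bound, saddle points can therefore be passed to the limit without the qualification condition of Azé, Attouch and Wets. Examples show that the bound fails without tameness, for unbounded anisotropy, and in elasticity.

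*Key words:* Saddle points, Reissner functional, constraint qualification, high contrast, subanalytic functions, isoperimetric inequality.

RÉSUMÉ. — Pour des problèmes de Dirichlet scalaires convexes à croissance $p$, sur un ouvert borné, dont le coefficient est comparable à $b\,e^{-V}$ avec $b$ et $V$ globalement sous-analytiques en l'espace et les paramètres, on borne les variables duales dans $L^1$ uniformément par rapport aux paramètres, sans condition de qualification.

---

The convergence of multipliers is normally obtained from a constraint qualification that holds uniformly along the sequence of problems. Azé, Attouch and Wets [1] call this condition assumption $\mathscr H$. They use it to prove that the fluxes in a body reinforced by a thin layer converge as measures. In that example $\mathscr H$ holds because the thickness of the layer times its conductivity stays bounded. It is natural to ask whether the fluxes can blow up when $\mathscr H$ is dropped.

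We show that, for scalar problems with tame coefficients, they cannot. No relation between the parameters is needed. For instance, if $a$ is a positive semialgebraic function on a ball $B\subset\mathbb R^N$, bounded above and away from zero, then the solution of $-\operatorname{div}(aDu)=f$, $u\in H^1_0(B)$, satisfies
$$\int_B |aDu|\,dx\le C\operatorname{diam}(B)\int_B|f|\,dx,$$
where $C$ depends only on $N$ and on the number and degrees of the polynomials that describe $a$. Weights $e^{-V/\varepsilon}$ with $V$ semialgebraic are also allowed, uniformly in $\varepsilon$. In physical terms, the mean length of the current lines is controlled by the complexity of the conductor and not by its contrast.

Sections 1 and 2 contain the definitions and a parametrization of tame weights. The main results are proved in Section 3 (Theorems 3.1 and 3.3). They rest on an isoperimetric inequality with a uniformly summable profile (Lemma 3.4). Section 4 deduces the convergence of saddle points. Section 5 returns to the thin layer and gives the counterexamples.

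## 1. REISSNER LAGRANGIANS AND THEIR DUAL VARIABLES

Let $B\subset\mathbb R^N$ be an open ball, $\Omega\subset B$ any open set, $1<p<\infty$ and $f\in L^{p'}(\Omega)$. Let $a$ be a weight on $B$, bounded above and away from zero. Let $j(x,z)$ be measurable in $x$ and convex in $z$, with
$$a(x)|z|^p\le j(x,z)\le\Lambda\,a(x)|z|^p. \tag{1.1}$$
Following [1, Section 5], we define the *perturbation function* on $W_0^{1,p}(\Omega)\times\mathscr C_0(\Omega)^N$ by
$$F(u,\varphi)=\int_\Omega j(x,Du+\varphi)\,dx-\int_\Omega fu\,dx .$$
Partial conjugation gives the *Reissner Lagrangian*, defined for bounded measures $\sigma\in\mathscr M(\Omega)^N$ by
$$\bar K(u,\sigma)=\inf_\varphi\,[F(u,\varphi)-\langle\sigma,\varphi\rangle]. \tag{1.2}$$
It equals $\int(\sigma\cdot Du-j^*(x,\sigma)-fu)\,dx$ if $\sigma\in L^{p'}$, and $-\infty$ otherwise. Saddle points exist [2]. They are characterized by
$$\sigma\in\partial j(x,Du)\ \text{ a.e.},\qquad-\operatorname{div}\sigma=f, \tag{1.3}$$
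or equivalently by
$$F(v,\varphi)\ge F(u,0)+\langle\sigma,\varphi\rangle\quad\text{for all }(v,\varphi). \tag{1.4}$$

A sequence $(F_n)$ satisfies *assumption $\mathscr H$* if, for some $r>0$, every sequence with $\|\varphi_n\|_\infty\le r$ admits a bounded sequence $(v_n)$ with $\limsup F_n(v_n,\varphi_n)<\infty$. In [1] this is verified by bounding the weights in $L^1$. We make a hypothesis of a different kind. Throughout, *subanalytic* means globally subanalytic; semialgebraic sets and functions are examples.

DEFINITION 1.1. — *A family of weights $(a_t)_{t\in T}$ on $B$ is tame if $T\subset\mathbb R^m$ is subanalytic and*
$$a_t(x)=b(t,x)\,e^{-V(t,x)},$$
*where $b>0$ and $V$ are subanalytic functions on $T\times B$, not necessarily continuous or bounded.*

Thicknesses, radii, distances between inclusions, conductivities of the phases and temperatures may all be taken as independent parameters. The number of inclusions must stay bounded. Since (1.1) is only a comparison, any measurable microstructure of bounded contrast may be superposed on $a_t$.

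Let us recall the related work.

- Limits of fluxes for unbounded coefficients have been studied for thin layers [1], [3], and under an $L^1$ bound on the coefficients, see e.g. [4]. For a fixed partition with arbitrary constant conductivities, the primal solutions are studied uniformly in the contrast in [5].
- In finite dimension, weighted projections are bounded independently of the weights [6]. The $\ell^1$ norm of electrical flows on graphs is estimated in [7], [8].
- The passage from an isoperimetric inequality to a gradient estimate through level sets is classical [9], [10]. Applied phase by phase, it already bounds the flux for constant conductivities on a *fixed* partition into Lipschitz domains. Its constants deteriorate when the phases degenerate or the weight varies.
- Poincaré, Sobolev and isoperimetric inequalities are known for a fixed subanalytic set or measure [11], [12], [13]. A Poincaré inequality that is uniform in families is known for functions vanishing on the boundary [14].

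We know of no earlier flux bound that is uniform both in the contrast and in a degenerating geometry. A uniform Poincaré inequality would not suffice for our argument, because infinitely many scales of volume have to be summed. The summability that we prove is analogous to Kurdyka's bound on the length of gradient trajectories [15].

## 2. EXPONENTIAL CHARTS FOR TAME WEIGHTS

We use the elementary properties of subanalytic sets, including $C^1$ cell decomposition [16], and the preparation theorem of Parusiński and Lion–Rolin [17], [18]. The following form is [19, Theorem 2.4], after a subdivision of the bases.

THEOREM 2.1. — *Let $\mathscr F$ be a finite set of subanalytic functions on a subanalytic set $X\subset\mathbb R^{n+1}$. Then $X$ has a finite partition into graphs over subsets of $\mathbb R^n$ and bands*
$$\{(x,\theta(x)\pm y):\ x\in X',\ w_0(x)<y<w_1(x)\},$$
*with a fixed sign, subanalytic $X',\theta$ and $w_0\ge0$, and $w_1>w_0$ either subanalytic or identically $+\infty$. On each band every $g\in\mathscr F$ has the form*
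$$g=c(x)\,y^{r}\,U\big(c_1(x)y^{r_1},\dots,c_l(x)y^{r_l}\big). \tag{2.1}$$
*Here the exponents are rational, $c$ and the $c_i$ are subanalytic, the arguments of $U$ are bounded, and $U$ is analytic and does not vanish near the closure of their range.*

From now on *uniform* means independent of $t$, and $C$ denotes uniform constants. All affine functions that occur, including those defining polyhedra, have their linear parts in a uniform finite set. Their constant terms are unrestricted.

A *model* is a nonempty open convex polyhedron $\Pi\subset\mathbb R^n$ together with a list of $k\le C$ functions $M_j=e^{\ell_j}$, where $\ell_j$ is affine and $\ell_j\le0$ on $\Pi$. For $s\in\Pi$ and $\eta\in\mathbb R^n$ put
$$\|\eta\|_s=\sum_j|dM_j(s)\eta| .$$
A function $g\in C^1(\Pi)$ is *controlled* if $|g|\le C$ and $|dg(s)\eta|\le C\|\eta\|_s$. A function is *prepared* if it is identically zero, or equals $\pm e^{\ell+g}$ with $\ell$ affine and $g$ controlled.

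We allow ourselves to lengthen the list and to cut $\Pi$ by hyperplanes a uniformly bounded number of times. The following rules then hold.

(a) Products of prepared functions, and fixed powers of positive ones, are prepared.

(b) A uniformly bounded prepared function is controlled. Indeed $\ell\le C$, and we add $e^{\ell-C}$ to the list.

(c) If the arguments of a function $U$ as in (2.1) are controlled, the composite is prepared, with $\ell=0$.

(d) The sum of two nonnegative prepared functions is prepared. Indeed, after cutting we may assume $\ell'\le\ell$. Then $e^{\ell+g}+e^{\ell'+g'}=e^\ell(e^g+e^{\ell'-\ell}e^{g'})$, and the logarithm of the last factor is controlled by (b).

The next lemma is a variant of the parametrizations by bounded monomials in [20]. We need the domains to be exact polyhedra.

LEMMA 2.2. — *Let $\mathscr F$ be a finite set of subanalytic functions on a subanalytic set $X\subset\mathbb R^m\times\mathbb R^n$. Up to a null set, each fibre $X_t$ is the disjoint union of at most $C$ open sets $\Phi(\Pi)$. Here $\Pi$ is a model, $\Phi$ is a $C^1$ diffeomorphism, and $\det D\Phi$ and the functions $g(t,\Phi(\cdot))$, $g\in\mathscr F$, are prepared. If $n\ge1$, the first component of $\Phi$ is $c_0+c_1e^{s_1}$, with constants $c_0$ and $c_1\ne0$.*

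*Proof.* — For $n=0$ all functions are constants, hence prepared. For $n\ge1$, apply Theorem 2.1 in the last variable and discard the graphs. On the base of a band, apply the induction hypothesis to $\theta$, $w_0$, $w_1-w_0$ (if finite), and all the coefficients $c,c_i$ in (2.1). Let $\Phi':\Pi'\to\mathbb R^{n-1}$ be one of the resulting charts. Set
$$y=w_0+(w_1-w_0)e^{s_n}\ \text{ on }\Pi'\times(-\infty,0),\qquad\text{or}\qquad y=w_0+e^{s_n}\ \text{ on }\Pi'\times\mathbb R,$$
according as $w_1$ is finite or not, and put $\Phi=(\Phi',\theta\pm y)$.

This is a $C^1$ diffeomorphism onto the part of the band above $\Phi'(\Pi')$. Its Jacobian is prepared by (a), and $y$ is prepared by (d). The arguments of $U$ are controlled by (a) and (b), so $g$ is prepared by (c) and (a). The form of the first component is clear for $n=1$ and is preserved by the induction. □

PROPOSITION 2.3. — *Let $(a_t)$ be tame. For each $t$, the ball $B$ is, up to a null set, the disjoint union of at most $C$ open sets $\Theta(\Pi)$, where $\Pi$ is a model and $\Theta$ is a $C^1$ diffeomorphism such that*
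$$|D\Theta(s)\eta|\le C\|\eta\|_s, \tag{2.2}$$
$$C^{-1}\le\frac{a_t(\Theta(s))\,|\det D\Theta(s)|}{c\,\exp(\beta\cdot s+\kappa e^{s_1})}\le C. \tag{2.3}$$
*Here $c>0$ is a constant, $\beta$ belongs to a uniform finite set, and $\kappa\in\{-1,0,1\}$.*

*Proof.* — Decompose $T\times B$ into cells on which $V$ is $C^1$, and keep those with open fibres. We may assume that on each of them every $\partial V/\partial x_i$ has constant sign.

If all these derivatives vanish, $V(t,\cdot)$ is constant on the fibre. We apply Lemma 2.2 to $b$ and to the coordinates $x_i$, and take $\kappa=0$.

Otherwise, say $\partial V/\partial x_N\ne0$. Then $x\mapsto(V(t,x),x_1,\dots,x_{N-1})$ is a diffeomorphism on each fibre. (For another index, first decompose again with that variable last.) Let $\Xi_t$ be its inverse. Apply Lemma 2.2 to the components of $\Xi_t$ and to $b(t,\Xi_t)|\det D\Xi_t|$, and put $\Theta=\Xi_t\circ\Phi$. Then $V\circ\Theta=c_0+c_1e^{s_1}$, and a translation of $s_1$ makes $|c_1|=1$. This gives (2.3).

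In both cases the components of $\Theta$ are prepared and uniformly bounded, so (2.2) follows from (b). □

## 3. UNIFORM BOUNDS FOR THE DUAL VARIABLES

THEOREM 3.1. — *Let $(a_t)_{t\in T}$ be a tame family on $B$. There is a constant $C_0$, depending only on the family, with the following property. Let $t$ be such that $a_t$ is bounded above and away from zero, by constants that may depend on $t$. Let $\Omega,p,f,j$ be as in Section 1, with $a=a_t$ in (1.1). Then every saddle point of $\bar K$ satisfies*
$$\|\sigma\|_{L^1(\Omega)}\le 2^p\Lambda\,C_0\,\|f\|_{L^1(\Omega)}. \tag{3.1}$$

COROLLARY 3.2. — *Suppose that $a=be^{-V}$ is bounded above and away from zero, and that the graphs of $b$ and $V$ are Boolean combinations of at most $d$ polynomial inequalities of degree at most $d$. Then (3.1) holds with $C_0=C(N,d)\operatorname{diam}B$.*

Indeed, on the unit ball all such weights form a single tame family, parametrized by the coefficients of the polynomials and by the choice of the Boolean formula. The general case follows by scaling.

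Theorem 3.1 comes from an inequality in which no equation appears. Call two functions $h,g$ *comonotone* if $(h(x)-h(y))(g(x)-g(y))\ge0$ for almost all $x,y$.

THEOREM 3.3. — *Let $(a_t)$ be tame. There is $C_0$ such that the following holds whenever $a_t\in L^1(B)$. Let $u\in W^{1,1}_{\rm loc}(B)$, and let $h\ge0$ be measurable, comonotone with $|Du|$, and zero where $Du=0$. If*
$$\int_{\{\gamma<u<\gamma'\}}h\,|Du|\,a_t\,dx\le(\gamma'-\gamma)\,Q\qquad\text{for all }\gamma<\gamma', \tag{3.2}$$
*then $\int_Bh\,a_t\,dx\le C_0Q$.*

Thus the total flux is bounded by the largest flux through a level set, with one constant for all monotone isotropic laws vanishing at the origin. The statement extends to finite sums of tame weights, by applying it to each term.

*Proof of Theorem 3.1.* — Convexity and (1.1) give $\sigma\cdot Du\ge a_t|Du|^p$ and $|\sigma|\le2^p\Lambda a_t|Du|^{p-1}$. Let $\tau(y)=\min(\gamma',\max(\gamma,y))$. Test (1.3) with $\tau(u)-\tau(0)$, whose modulus is at most $\gamma'-\gamma$. After extending $u$ by zero, we obtain (3.2) with $h=|Du|^{p-1}$ and $Q=\|f\|_{L^1}$. Now apply Theorem 3.3. □

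Theorem 3.3 depends in turn on the following lemma, whose proof occupies the rest of the section.

LEMMA 3.4. — *Let $(a_t)$ be tame and $a_t\in L^1(B)$. Up to a null set, $B$ is the disjoint union of at most $C$ open sets $P$. Each $P$ carries a measure $\mu$ with $C^{-1}a_t\,dx\le\mu\le Ca_t\,dx$, and numbers $\rho_n>0$ with*
$$\sum_{n\ge0}\rho_n\le C,$$
*having the following property. Put $v_n=2^{-n-2}\mu(P)$. If $z\in W^{1,1}_{\rm loc}(P)$ satisfies*
$$0\le z\le1,\qquad\mu(z>0)\le2v_n,\qquad\int z\,d\mu\ge v_n, \tag{3.3}$$
*then $v_n\le\rho_n\int_P|Dz|\,d\mu$.*

The $\rho_n$ depend on $t$; only their sum is uniform. On an interval with the weight $e^{-x/\varepsilon}$, the best $\rho_n$ is of order $\varepsilon$ as long as $n$ is small compared with $1/\varepsilon$, so no single summable sequence serves for all $\varepsilon$.

*Proof of Theorem 3.3.* — Work in one piece $P$, and let $\gamma_n=\inf\{\gamma:\mu(u>\gamma)\le2v_n\}$. Then $\mu(u>\gamma_n)\le2v_n$ and $\mu(u\ge\gamma_{n+1})\ge v_n$.

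Suppose $\Delta=\gamma_{n+1}-\gamma_n>0$, and put $E_n=P\cap\{\gamma_n<u<\gamma_{n+1}\}$. The function $z=\min(1,(u-\gamma_n)_+/\Delta)$ satisfies (3.3), so
$$v_n\Delta\le\rho_n\int_{E_n}|Du|\,d\mu .$$
Chebyshev's inequality for comonotone functions and (3.2) give
$$\int_{E_n}h\,d\mu\int_{E_n}|Du|\,d\mu\le\mu(E_n)\int_{E_n}h|Du|\,d\mu\le Cv_n\Delta\,Q .$$
Hence $\int_{E_n}h\,d\mu\le C\rho_nQ$.

Up to a null set, $\{u\ge\gamma_0\}$ is the union of the $E_n$ and of countably many level sets of $u$. On the latter $Du=0$ a.e., so $h=0$. Summation gives $\int_{\{u\ge\gamma_0\}}h\,d\mu\le CQ$. Since $\mu(u<\gamma_0)\le\mu(P)/2$, the same argument for $-u$ covers $\{u<\gamma_0\}$. It remains to add over the pieces. □

To prove Lemma 3.4, we work in a model given by Proposition 2.3. Write
$$\nu=e^{\beta\cdot s}ds,\qquad W=-\kappa e^{s_1},\qquad\mu=c\,e^{-W}\nu .$$
The measure $\mu$ is finite. By (2.2), $\|\cdot\|_s$ is a norm. Let $|dz|$ be the dual norm of the differential of $z$. For a function $z$ on $\Theta(\Pi)$ we have $|d(z\circ\Theta)|\le C|Dz|\circ\Theta$, so it suffices to prove the lemma on $\Pi$ with $|dz|$ in place of $|Dz|$.

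The integral inequalities (3.4) and (3.7) below need only be checked for smooth $z$, by the Meyers–Serrin approximation. We shall also use two standard facts.

- *Hoffman's bound* [21]. Let $Z$ be a nonempty polyhedron defined by inequalities $\alpha\cdot s\le c_\alpha$, with the $\alpha$ in a given finite set. Then $\operatorname{dist}(s,Z)\le C\max_\alpha(\alpha\cdot s-c_\alpha)_+$, where $C$ depends only on that set.
- The nearest-point projection $\pi$ onto a closed convex set is monotone. Hence, for $0<\vartheta\le1$, the map $\Psi=\vartheta\,\mathrm{id}+(1-\vartheta)\pi$ multiplies distances by at least $\vartheta$, and $\int_Ag\circ\Psi\le\vartheta^{-N}\int_{\Psi(A)}g$ for $g\ge0$.

The first step is a dimension-dependent relative of the cross-ratio isoperimetric inequality of Lovász and Vempala [22].

LEMMA 3.5. — *Let $G\subset\Pi$ be open and convex, with $\nu(G)<\infty$. If each $M_j$ has oscillation at most $r$ on $G$, then*
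$$\iint_{G\times G}|z(s)-z(s')|\,d\nu\,d\nu\le Cr\,\nu(G)\int_G|dz|\,d\nu. \tag{3.4}$$

*Proof.* — For $s\in G$ and a unit vector $\omega$, let $(-A,A')=\{\tau:s+\tau\omega\in G\}$ and $d=\min(A,A')$. The $M_j$ are bounded and convex, so they would be constant along any line contained in $G$. As $\|\cdot\|_s$ is a norm, $d$ is finite. Convexity also gives $|dM_j(s)\omega|\le r/d$, whence $|\partial_\omega z(s)|\le(kr/d)\,|dz|(s)$.

Bound the difference of the values of $z$ by the integral of $|\partial_\omega z|$ along the segment. Write the endpoints as $s-y\omega$ and $s+y'\omega$, where $s$ is the running point. The left side of (3.4) is then at most
$$\int_G\int_{S^{N-1}}|\partial_\omega z(s)|\,e^{2\beta\cdot s}\,I\,d\omega\,ds,\qquad I=\int_0^A\!\!\int_0^{A'}e^{(y'-y)\beta\cdot\omega}(y+y')^{N-1}dy'\,dy .$$
In the variables $\tau=y'-y$ and $\min(y,y')\in(0,d)$ we find
$$I\le d\int_{-A}^{A'}e^{\tau\beta\cdot\omega}(|\tau|+2d)^{N-1}d\tau\le3^{N-1}N\,d\int_{-A}^{A'}e^{\tau\beta\cdot\omega}|\tau|^{N-1}d\tau .$$
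For the part $|\tau|\le d$, the last inequality is Chebyshev's inequality for the nondecreasing functions $\cosh(\tau\beta\cdot\omega)$ and $\tau^{N-1}$ on $(0,d)$. Finally, by polar coordinates, the integral over $\omega$ of $e^{\beta\cdot s}\int_{-A}^{A'}e^{\tau\beta\cdot\omega}|\tau|^{N-1}d\tau$ equals $2\nu(G)$. □

The second step improves the constant for functions of small support. Let $r=2^{-q}$, $q\ge1$. Let $R\subset\Pi$ be an open convex polyhedron, with a list $(M_j)$ that contains the original one and at most one more function $e^\ell\le1$. For a set $J$ of indices and $s\in R$, put
$$R_J=\{s'\in R:\ M_j(s')>r\iff j\in J\},$$
$$G(s)=\{s'\in R:\ |M_j(s')-M_j(s)|<2r\ \text{ for all }j\}.$$
The sets $G(s)$ are open and convex.

LEMMA 3.6. — *Suppose that the oscillation of $W$ is at most $H$ on $R$, and at most $C$ on each $G(s)$. There is a uniform $C_1$ such that, if $z\ge0$ and*
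$$\mu(z>0)\le e^{-H}r^{C_1}\mu(R_J), \tag{3.5}$$
*then $\int_{R_J}z\,d\mu\le Cr\int_R|dz|\,d\mu$.*

*Proof.* — We first show that
$$\nu(G(s))\ge r^{C}\nu(R_J)\qquad\text{for every }s\in R_J. \tag{3.6}$$
Let $\pi$ be the projection onto the polyhedron
$$\{s'\in\bar R:\ \ell_j(s')=\ell_j(s)\text{ for }j\in J,\quad\ell_j(s')\le\log r\text{ for }j\notin J\},$$
which contains $s$. A point $s'\in R_J$ violates these constraints by at most $\log(1/r)$. By Hoffman's bound, $|s'-\pi(s')|\le Cq$.

Take $\vartheta=r/(C'q)$ with $C'$ large, and $\Psi=\vartheta\,\mathrm{id}+(1-\vartheta)\pi$. Then $\Psi(s')\in R$, and each $M_j$ changes by at most $r/2$ between $\pi(s')$ and $\Psi(s')$. Since $|M_j(\pi(s'))-M_j(s)|\le r$, the map $\Psi$ sends $R_J$ into $G(s)$. It changes the density of $\nu$ by a factor at most $e^{Cq}$. Thus $\nu(R_J)\le\vartheta^{-N}e^{Cq}\nu(G(s))$, which proves (3.6).

Now partition $R_J$ according to the interval $((i-1)r,ir]$ in which each $M_j$ lies, and choose a point $s$ in each nonempty part. The corresponding sets $G(s)$ cover $R_J$ with uniformly bounded overlap. By (3.5) and (3.6), with $C_1$ large enough, $z$ vanishes on at least half of each $G(s)$ for the measure $\mu$. On $G(s)$, the measure $\mu$ is comparable to a constant multiple of $\nu$. So Lemma 3.5 gives $\int_{G(s)}z\,d\mu\le Cr\int_{G(s)}|dz|\,d\mu$, and we add these inequalities. □

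The third step deals with the factor $e^{-W}$. Let $\Gamma$ and $L$ be positive integers, to be chosen uniformly in the next proof. We cut $\Pi$ by the hyperplane $s_1=L$. On the part $s_1<L$ the factor $e^{-W}$ is comparable to $1$, and we replace $\kappa$ by $0$ there. Thus we may assume that $s_1>L$ on $\Pi$ whenever $\kappa\ne0$.

If $\kappa=1$, then $s_1$ is bounded above on $\Pi$. Otherwise $\Pi$ would have a recession direction that increases $s_1$, and $\mu$ would be infinite. In all cases, therefore, $W$ has a minimum $W_0$ on $\bar\Pi$. Define the *core* and the *blocks* by
$$\Pi_*=\Pi\cap\{W<W_0+\Gamma\},\qquad\Pi_i=\Pi\cap\{i<s_1<i+1\}\quad(i\ge L).$$
If $\kappa=0$, the core is all of $\Pi$ and no blocks are used.

The next lemma plays the role of a Lyapunov condition in the sense of [23].

LEMMA 3.7. — *Let $\kappa\ne0$. For suitable uniform $\Gamma$ and $L$, there are numbers $\delta_i\in(0,1]$ with $\sum_i\delta_i\le C$ such that, for every set $\mathscr I$ of indices and every $z\in L^1(\mu)\cap W^{1,1}_{\rm loc}$,*
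$$\sum_{i\in\mathscr I}\int_{\Pi_i\setminus\Pi_*}|z|\,d\mu\le C\Big(\sup_{i\in\mathscr I}\delta_ie^{-i}\Big)\int_\Pi|dz|\,d\mu+\frac14\int_\Pi|z|\,d\mu. \tag{3.7}$$

*Proof.* — We shall move each point towards smaller values of $W$ while keeping all its large $M_j$ fixed.

*Choice of the $\delta_i$.* Put $\xi(s)=-\kappa s_1$. This function is bounded below on $\Pi$, and $W$ is an increasing function of it. For $J\subset\{1,\dots,k\}$ write $\ell_J=(\ell_j)_{j\in J}$. On the polyhedron $\ell_J(\bar\Pi)$ define
$$\psi_J(y)=\min\{\xi(s):s\in\bar\Pi,\ \ell_J(s)=y\}.$$
By Hoffman's bound, $\psi_J$ is uniformly Lipschitz. Let $\tau_J$ be its value at the point of $\ell_J(\bar\Pi)$ nearest to the origin. Then, for a uniform $C_2\ge1$ and all $\delta\in(0,1]$,
$$M_j(s)>\delta\ \text{ for all }j\in J\quad\Longrightarrow\quad|\psi_J(\ell_J(s))-\tau_J|\le C_2\log(1/\delta). \tag{3.8}$$
Set
$$d_i=\min_J|\tau_J+\kappa i|,\qquad\delta_i=\min\big(1,e^{(3-d_i)/C_2}\big).$$
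There are only $2^k$ numbers $\tau_J$, so $\sum_i\delta_i\le C$.

*The displacement.* Fix $i$, $J$ and an integer $l\ge\Gamma$. Let $A$ be the set of $s\in\Pi_i$ such that
$$W_0+l\le W(s)<W_0+l+1,\qquad\{j:M_j(s)>\delta_i\}=J .$$
For $s\in A$ consider the polyhedron
$$Z(s)=\{s'\in\bar\Pi:\ \ell_J(s')=\ell_J(s),\ W(s')\le W_0+l-\Gamma\}.$$
We claim that it is nonempty. If $\delta_i=1$, then $J=\varnothing$ and $Z(s)$ contains a minimizer of $W$. If $\delta_i<1$, then $|\xi(s)-\tau_J|\ge d_i-1$, while (3.8) gives $|\psi_J(\ell_J(s))-\tau_J|\le d_i-3$. Hence $\xi$ can be lowered by at least $2$ within $\bar\Pi$ without changing $\ell_J$. This lowers $W$ by at least $e^L/2$, which exceeds $\Gamma+1$ if $L$ is large. The claim follows.

Let $\pi(s)$ be the point of $Z(s)$ nearest to $s$. Then $W(\pi(s))=W_0+l-\Gamma$. Expressed in the variable $s_1$, the constraint on $W$ is violated at $s$ by at most $2(\Gamma+1)e^{-i}$. So Hoffman's bound gives
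$$|\pi(s)-s|\le C(\Gamma+1)e^{-i}. \tag{3.9}$$
We take $L$ so large, in terms of $\Gamma$, that $s_1$, $\beta\cdot s$ and all the $\ell_j$ vary by at most $\log2$ along the segment $[s,\pi(s)]$.

For $0\le\vartheta\le1/2$ put $\Psi_\vartheta(s)=s+\vartheta(\pi(s)-s)$. This point lies in
$$S_l=\Pi\cap\{W_0+l-\Gamma\le W<W_0+l+1\}.$$
On each affine subspace $\ell_J=\mathrm{const}$, the map $\pi$ is the projection onto a fixed convex set. By Fubini's theorem, $\int_Ag\circ\Psi_\vartheta\le2^N\int_{S_l}g$ for $g\ge0$.

Along the segment $W$ decreases, by at least $\Gamma$ in total, at a rate that varies by a factor at most $2$. At $\vartheta=1/2$ it has therefore decreased by at least $\Gamma/3$. The density $m$ of $\mu$ thus satisfies
$$m(s)\le2m(\Psi_\vartheta s),\qquad m(s)\le2e^{-\Gamma/3}m(\Psi_{1/2}s).$$
The $M_j$ with $j\in J$ are constant on the segment, and the others are at most $2\delta_i$. By (3.9),
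$$\|\pi(s)-s\|_{\Psi_\vartheta s}\le C(\Gamma+1)\delta_ie^{-i}.$$

*Integration.* Integrate over $A$ the inequality
$$|z(s)|\le|z(\Psi_{1/2}s)|+\int_0^{1/2}|dz|(\Psi_\vartheta s)\,\|\pi(s)-s\|_{\Psi_\vartheta s}\,d\vartheta .$$
We obtain
$$\int_A|z|\,d\mu\le2^{N+1}e^{-\Gamma/3}\int_{S_l}|z|\,d\mu+C(\Gamma+1)\delta_ie^{-i}\int_{S_l}|dz|\,d\mu .$$
For each $l$ there are at most two relevant indices $i$, and $2^k$ sets $J$. Each point belongs to at most $\Gamma+1$ of the $S_l$. Summation gives (3.7), provided
$$2^{N+k+2}(\Gamma+1)e^{-\Gamma/3}\le1/4 .$$
We choose $\Gamma$ in this way first, and then $L$. □

*Proof of Lemma 3.4.* — Let $z$ satisfy (3.3).

*A bound for all $n$.* Lemma 3.5 on the core gives a constant $\bar z$ with $\int_{\Pi_*}|z-\bar z|\,d\mu\le C\int|dz|\,d\mu$. Applying (3.7) to $z-\bar z$, with all the blocks, extends this inequality to $\Pi$. As $z$ vanishes on at least half of $\Pi$, we have $\int z\,d\mu\le3\int|z-\bar z|\,d\mu$. Therefore
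$$v_n\le C\int|dz|\,d\mu. \tag{3.10}$$

*A better bound for most $n$.* Fix $q\ge1$ and $r=2^{-q}$. Call a block *slow* if $\delta_ie^{-i}>r$. A slow block has $e^i<1/r$, so there are at most $q$ of them. We apply Lemma 3.6 to the following regions $R$:

- the core, with the original list and $H=\Gamma$;
- each slow block, with $e^{s_1-i-1}$ added to the list and $H=e^{i+1}$. On each $G(s)$ the oscillation of $W$ is then at most $4re^{i+1}\le4e$.

This produces at most $N_q=2^{k+1}(q+1)$ sets $R_J$. Say that $n$ is *$q$-critical* if one of them satisfies
$$\frac{v_n}{4N_q}<\mu(R_J)<2e^Hr^{-C_1}v_n .$$
Each set makes at most $C(H+q)$ indices critical. Hence
$$\#\{n:\ n\text{ is }q\text{-critical}\}\le C\Big(q^2+\sum_{i:\ \delta_ie^{-i}>2^{-q}}e^i\Big). \tag{3.11}$$

Suppose that $n$ is not $q$-critical. Then each $R_J$ either has measure at most $v_n/(4N_q)$ or satisfies (3.5). The sets of the first kind contribute at most $v_n/4$ to $\int z\,d\mu$. Lemma 3.6 applies to those of the second kind, and the regions $R$ overlap at most twice. The rest of $\Pi$ is covered by (3.7), applied to the blocks that are not slow. Thus
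$$\int z\,d\mu\le\frac{v_n}4+Cr\int|dz|\,d\mu+\frac14\int z\,d\mu ,$$
and consequently
$$v_n\le C\,2^{-q}\int|dz|\,d\mu. \tag{3.12}$$

*Summation.* With $C_3$ large, put
$$\rho_n=C_3\Big(2^{-n}+\sum_{q:\ n\text{ is }q\text{-critical}}2^{-q}\Big).$$
If $n$ is $1$-critical, the required inequality follows from (3.10). If the first $q$ for which $n$ is critical exceeds $1$, it follows from (3.12) with $q-1$. If there is no such $q$, (3.12) holds for every $q$. Finally, by (3.11),
$$\sum_n\rho_n\le C+C\sum_q2^{-q}q^2+C\sum_ie^i\!\!\sum_{q:\ 2^{-q}<\delta_ie^{-i}}\!\!2^{-q}\le C+C\sum_i\delta_i\le C.\qquad\square$$

## 4. CONVERGENCE OF SADDLE POINTS WITHOUT QUALIFICATION

Fix $\Omega,p,\Lambda,f$ and a tame family. Let $F_n$ be perturbation functions as in Theorem 3.1, associated with arbitrary parameters $t_n$. By (1.4) and (3.1), the problems are uniformly calm:
$$\inf_vF_n(v,\varphi)\ge\inf_vF_n(v,0)-C\|f\|_{L^1}\|\varphi\|_\infty .$$
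Assumption $\mathscr H$ bounds the perturbed values from above, and it may well fail here. This bound from below is enough for the saddle points.

THEOREM 4.1. — *Assume in addition that $a_{t_n}\ge c>0$ for all $n$, and let $(u_n,\sigma_n)$ be saddle points of the Lagrangians of $F_n$.*

(i) *Every subsequence of $(u_n,\sigma_n)$ has a further subsequence that converges weakly in $W^{1,p}_0(\Omega)$ and weakly$^*$ in $\mathscr M(\Omega)^N$.*

(ii) *Suppose that $F_n$ epi-converges sequentially to $F$, for the weak topology of $W^{1,p}_0(\Omega)$ and the norm topology of $\mathscr C_0(\Omega)^N$. Then every cluster point $(u,\sigma)$ is a saddle point of the Lagrangian (1.2) of $F$, and the saddle values converge. If that saddle point is unique, the whole sequence converges.*

*Proof.* — Since $F_n(u_n,0)\le F_n(0,0)=0$, the $u_n$ are bounded, and so are the values $F_n(u_n,0)$. The $\sigma_n$ are bounded by Theorem 3.1. This proves (i).

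For (ii), pass to a subsequence converging to $(u,\sigma)$. Given $(v,\varphi)$, choose a recovery sequence $(v_n,\varphi_n)$. Since $\langle\sigma_n,\varphi_n\rangle\to\langle\sigma,\varphi\rangle$, (1.4) yields
$$F(v,\varphi)\ge\limsup F_n(u_n,0)+\langle\sigma,\varphi\rangle\ge\liminf F_n(u_n,0)+\langle\sigma,\varphi\rangle\ge F(u,0)+\langle\sigma,\varphi\rangle .$$
Hence $\bar K(u,\sigma')\le F(u,0)\le\bar K(v,\sigma)$ for all $v$ and $\sigma'$, so $(u,\sigma)$ is a saddle point. The choice $(v,\varphi)=(u,0)$ gives $F_n(u_n,0)\to F(u,0)=\min F(\cdot,0)$, and this limit does not depend on the subsequence. □

## 5. APPLICATIONS AND COUNTEREXAMPLES IN MECHANICS

**5.1.** We return to the reinforcement problem of [1, Section 5.2]. Let $\Sigma\subset\mathbb R^2$ be a bounded Lipschitz domain, $\Omega=\Sigma\times(-1,1)$ and $f\in L^2(\Omega)$. Let $a_\varepsilon=\lambda$ on $\Sigma_\varepsilon=\Sigma\times(-\varepsilon/2,\varepsilon/2)$ and $a_\varepsilon=1$ elsewhere. Let $u_\varepsilon\in H^1_0(\Omega)$ solve $-\operatorname{div}(a_\varepsilon Du_\varepsilon)=f$, and put $\sigma_\varepsilon=a_\varepsilon Du_\varepsilon$.

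The coefficients are restrictions of a tame family with parameters $(\varepsilon,\lambda)$. So $\sigma_\varepsilon$ is bounded in $L^1$ for every choice of $\lambda=\lambda(\varepsilon)$. In [1], $\varepsilon\lambda(\varepsilon)$ has a finite limit. We treat the opposite regime as an illustration only; for flat layers see also [3].

Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $u\in H^1_0(\Omega)$ vanish on $\Sigma\times\{0\}$ and solve $-\Delta u=f$ on either side. Define $w\in H^1_0(\Sigma)$ by
$$\int_\Sigma Dw\cdot D\psi\,dx'=\int_\Omega\big(f\psi\chi-Du\cdot D(\psi\chi)\big)\,dx\qquad\text{for all }\psi\in H^1_0(\Sigma). \tag{5.1}$$

PROPOSITION 5.1. — *If $\varepsilon\to0$ and $\varepsilon\lambda(\varepsilon)\to\infty$, then assumption $\mathscr H$ fails. Nevertheless $u_\varepsilon\to u$ weakly in $H_0^1(\Omega)$, and*
$$\sigma_\varepsilon\to Du\,dx+(Dw,0)\,dx'\otimes\delta_0\qquad\text{weakly}^*\text{ in }\mathscr M(\Omega)^3 .$$

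*Proof.* — Take $\varphi=(\chi\phi,0)$, where $\phi\in C_c^\infty(\Sigma)^2$ is nonzero, divergence free and as small as we wish. For small $\varepsilon$ and all $v\in H^1_0(\Omega)$, the fields $Dv$ and $\varphi$ are orthogonal in $L^2(\Sigma_\varepsilon)$. So $\int a_\varepsilon|Dv+\varphi|^2\ge\varepsilon\lambda\|\phi\|_{L^2}^2\to\infty$, and $\mathscr H$ fails.

The energy estimate bounds $u_\varepsilon$ in $H^1_0$, and shows that its mean across the layer tends to $0$ in $H^1_0(\Sigma)$. Any weak limit thus vanishes on $\Sigma\times\{0\}$ and solves the equation away from it. Hence $u_\varepsilon\to u$ weakly, and $\sigma_\varepsilon1_{\Omega\setminus\Sigma_\varepsilon}\to Du$ weakly in $L^2$.

By Theorem 3.1, a subsequence of $\sigma_\varepsilon1_{\Sigma_\varepsilon}$ converges to a measure $\theta$ carried by $\Sigma\times\{0\}$. Testing the limit equation with $x_3\psi\chi$, $\psi\in C_c^\infty(\Sigma)$, gives $\theta_3=0$.

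The tangential part of $\sigma_\varepsilon$, integrated across the layer, is $Dw_\varepsilon$, where $w_\varepsilon=\lambda\int_{-\varepsilon/2}^{\varepsilon/2}u_\varepsilon\,dx_3$. Testing the equation with $\psi\chi$ gives (5.1) for $w_\varepsilon$, with $Du_\varepsilon1_{\Omega\setminus\Sigma_\varepsilon}$ in place of $Du$. Hence $w_\varepsilon\to w$ weakly in $H^1_0(\Sigma)$, and this identifies $\theta$. □

This example also shows that $L^1$ cannot be replaced in (3.1) by $L^q$ with $q>1$, since the limit flux in general has a singular part.

**5.2.** The three main hypotheses of Theorem 3.1 are tameness, bounded anisotropy and the scalar character of the problem. None of them can be dropped.

Let $\mathcal D$ be the gradient or the symmetrized gradient, and let $P(x)$ be a measurable field of orthogonal projections. Consider the Dirichlet problem
$$-\operatorname{div}\sigma_\lambda=f,\qquad\sigma_\lambda=(I+\lambda P)\mathcal Du_\lambda .$$
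Suppose that $f=-\operatorname{div}\theta$ with $\theta=P\theta\in L^2$. The energy identity gives $\|\mathcal Du_\lambda\|_{L^2}^2\le\|\theta\|_{L^2}^2/(4\lambda)$, so $(I-P)\sigma_\lambda\to0$ in $L^2$. Therefore every Lipschitz function or vector field $\zeta$ that vanishes on $\partial\Omega$ satisfies
$$\int_\Omega f\cdot\zeta\,dx\le\|P\mathcal D\zeta\|_\infty\,\liminf_{\lambda\to\infty}\|\sigma_\lambda\|_{L^1}. \tag{5.2}$$

*(a) Without tameness.* Let $\Omega$ be a square, and $S$ a winding polygonal corridor that meets $\partial\Omega$ only along one of its ends. Take $P=1_SI$. Let $f\ge0$ be supported in $S$, at inner distance at least $l$ from that end. A field $\theta$ is obtained by solving the mixed problem in $S$. Take $\zeta$ equal in $S$ to the inner distance to the end. Then (5.2) gives $\liminf\|\sigma_\lambda\|_{L^1}\ge l\|f\|_{L^1}$, and $l$ is arbitrary. In particular, $C(2,d)\to\infty$ as $d\to\infty$ in Corollary 3.2.

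*(b) Unbounded anisotropy.* Let $\Omega$ be the unit disc, and let $P(x)$ project onto the direction $x^\perp+\varepsilon x$. The coefficients are semialgebraic in $(\varepsilon,\lambda,x)$. Let $f\ge0$ be smooth, radial and supported in $\{1/4<|x|<1/2\}$. We can take
$$\theta(x)=-\frac{x^\perp+\varepsilon x}{2\pi\varepsilon|x|^2}\int_{|y|<|x|}f\,dy,\qquad\zeta=\frac{1-|x|^2}2 .$$
Since $|PD\zeta|\le\varepsilon$, we find $\liminf\|\sigma_\lambda\|_{L^1}\ge3\|f\|_{L^1}/(8\varepsilon)$.

*(c) Elasticity.* In the geometry of 5.1, let $\mathcal D$ be the symmetrized gradient and $P=1_{\Sigma_\varepsilon}I$. Fix a nonzero $\psi\ge0$ in $C_c^\infty(\Sigma)$, and put
$$f=\varepsilon^{-1}1_{\Sigma_\varepsilon}\,(0,0,\psi),\qquad\zeta=\chi\,(-x_3D\psi,\psi).$$
A field $\theta$ is obtained by solving the elasticity problem in the layer, clamped along its edge. For small $\varepsilon$ we have $|\mathcal D\zeta|\le C\varepsilon$ on $\Sigma_\varepsilon$, while $\int f\cdot\zeta=\int\psi^2$ and $\|f\|_{L^1}=\int\psi$. Hence $\liminf\|\sigma_\lambda\|_{L^1}\ge c/\varepsilon$. A thin plate carries its load by bending, and its stresses are unbounded in $L^1$ although the geometry is tame.

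*Remark.* — The proof gives no explicit value for $C(N,d)$. It also uses the preparation theorem in an essential way, and we do not know whether Theorem 3.3 holds for weights definable in an arbitrary o-minimal structure.
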